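# The Price of Linear Constraints in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which the policy of every round must satisfy $m$ expected-cost constraints, given a safe action with slack $\gamma$. For this problem, Pacchiano et al. (2021) bound the regret by $\widetilde{\mathcal O}(d\sqrt T/\gamma)$ in dimension $d$, and by $\widetilde{\mathcal O}(\sqrt{KT}/\gamma)$ with $K$ arms and any number of constraints. We ask how far such bounds can be improved on an arbitrary fixed action set. With one constraint, we prove that on *every* action set the minimax regret is the unconstrained minimax regret divided by $\gamma$, up to logarithms and truncation at $T$. With several constraints, this rule is false. We give action sets on which $m$ constraints are harder than one by a factor $\widetilde\Omega(\sqrt m)$, even if the reward and all but one of the costs are known. We also prove that the factor is at most $\widetilde{\mathcal O}(m)$ whenever the unconstrained regret grows as $\sqrt T$.

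## 1 Introduction

In a *stochastic linear bandit*, an agent repeatedly picks a vector from an action set and observes a noisy linear reward. The best possible regret depends on the shape of this set. Up to logarithms, it is $\sqrt{KT}$ for $K$ unrelated arms and $d\sqrt T$ for a $d$-dimensional ball, and other sets have intermediate rates (Lattimore and Szepesvári, 2020).

Often the agent must also control costs. Pacchiano et al. (2021) require the *policy* of each round to have expected cost at most $\tau$, and give the agent a safe action of known cost $c_0<\tau$. Write $\gamma=\tau-c_0$. Their OPLB algorithm has regret $\widetilde{\mathcal O}(d\sqrt T/\gamma)$. For $K$ arms, their OPB algorithm improves this to $\widetilde{\mathcal O}(\sqrt{KT}/\gamma)$, and keeps this rate under $m$ constraints.

Each of these bounds is an unconstrained rate divided by $\gamma$. This suggests a general rule: *on any action set, constraints multiply the regret by $1/\gamma$, however many there are.* Such a rule would say exactly how much can be gained from the geometry of the action set. The lower-bounds we know of do not establish it even for arms or balls, since none multiplies the dimension by $1/\gamma$ (see Section 7).

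In this paper, we prove the rule for one constraint and refute it for many. Let $\mathcal R_m(T)$ be the minimax regret with $m$ constraints, defined in Section 2. In Sections 3 and 4, we convert any unconstrained algorithm into a safe one and obtain
$$\mathcal R_m(T)=\widetilde{\mathcal O}\big(m^2\,\mathcal R_0(\lceil T/m^2\rceil)/\gamma\big).$$
In Section 5, we give a reduction in the other direction. Together they show that, on every action set,
$$\mathcal R_1(T)=\widetilde\Theta\big(\min\{T,\mathcal R_0(T)/\gamma\}\big).$$
Section 6 contains our main example. It is a set in dimension $d$ on which, for $m$ up to order $d^{1/3}$ and all polynomially large $T$,
$$\mathcal R_1(T)=\widetilde\Theta\big(d^{2/3}\sqrt T/\gamma\big),\qquad \mathcal R_m(T)=\Omega\big(\sqrt m\; d^{2/3}\sqrt T/\gamma\big).$$
The example comes from an observation of Pacchiano et al. (2021): an optimal policy mixes up to $m+1$ actions. They use this fact for computation. We show that it also has a statistical price, because each action in the mixture may have to be learned separately.

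## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $f(\pi)=\mathbb E_{x\sim\pi}f(x)$. The letter $C$ denotes universal constants.

The action set is $\mathcal A=\mathcal X\cup\{x_0\}$. In round $t\in[T]$, where $T\ge2$, the agent chooses a distribution $\pi_t$ on $\mathcal A$, possibly using internal randomness. It draws $x_t\sim\pi_t$ and observes noisy values of the reward $r(x_t)$ and of the costs $c(x_t)=(c_1(x_t),\dots,c_m(x_t))$.

**Assumption 1.** Given the action, the noise vector is independent of the past, and its law depends only on the action. Each coordinate is centered and $1$-sub-Gaussian.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, with $d\ge2$. The model has an intercept, i.e., some linear function equals $1$ on $\mathcal X$.

**Assumption 3.** The unknown functions $r,c_1,\dots,c_m$ are linear and map $\mathcal A$ into $[0,1]$.

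**Assumption 4.** The safe action is a separate arm, $x_0=e_{d+1}\in\mathbb R^{d+1}$. All its costs equal a known $c_0$, with $0\le c_0<\tau\le3/4$.

Multi-armed bandits are the case where $\mathcal X$ is the standard basis. By the Kiefer–Wolfowitz theorem, some distribution on $\mathcal A$ has a second-moment matrix $\Sigma$ with $\|x\|^2_{\Sigma^{-1}}\le d+1$ on $\mathcal A$. By Assumption 3, every reward or cost parameter $\theta$ has $\|\theta\|_\Sigma\le1$. So the norm assumptions of Pacchiano et al. (2021) hold in a suitable basis, with $L=1$ and $S=\sqrt{d+1}$.

A policy is *feasible* if $c(\pi)\le\tau\mathbf 1$. Let $r^*$ be the largest reward of a feasible policy, and fix $\delta\in(0,1/4]$. An algorithm *guarantees* $G$ if, on every instance, with probability at least $1-\delta$,
$$\pi_1,\dots,\pi_T\text{ are feasible}\qquad\text{and}\qquad\sum_{t=1}^T\big(r^*-r(\pi_t)\big)\le G .$$
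For $m\ge1$, $\mathcal R_m(T)$ is the infimum of the values that can be guaranteed. Clearly $\mathcal R_1(T)\le\mathcal R_m(T)\le T$.

Let $\mathcal F$ be the set of linear functions from $\mathcal X$ to $[0,1]$. We denote by $\mathcal R_0(T)$ the minimax expected regret of the ordinary bandit on $\mathcal X$, with mean reward in $\mathcal F$ and noise as in Assumption 1.

## 3 Safe Cutting-Plane Algorithm

Algorithm 1 runs an unconstrained *base algorithm* on a Lagrangian and treats its choices as *requests*. A request that may be unsafe is mixed into a feasible policy, which is played until the request is drawn. The base algorithm is therefore delayed, but it faces an ordinary bandit problem.

Let $n=\lceil T/m^2\rceil$. Take a base algorithm with horizon $n$ and worst-case expected regret at most $2\mathcal R_0(n)$, and set
$$J=\lceil5(m+1)\log(2mn)\rceil,\qquad N=\lceil\log_2(3J/\delta)\rceil,\qquad\beta=1+\sqrt{2\log\tfrac{6J(N+1)n(m+1)}{\delta}},$$
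$$W=2\beta\sqrt{2n(d+1)\log(1+n)},\qquad B=\tfrac2\gamma\big(4\mathcal R_0(n)+W\big),\qquad\epsilon=B/n .$$
Note that $B\ge2/\gamma$.

A *record* is a triple $\omega=(x_\omega,\underline r_\omega,\bar c_\omega)\in\mathcal A\times[0,1]\times[0,1]^m$. It is *valid* if $\underline r_\omega\le r(x_\omega)$ and $\bar c_\omega\ge c(x_\omega)$. Define
$$L_\omega(\lambda)=\underline r_\omega+\langle\lambda,\tau\mathbf 1-\bar c_\omega\rangle,\qquad h_\omega(\lambda,b)=b-\epsilon-L_\omega(\lambda).$$
The algorithm keeps a finite set $P$ of records and an upper estimate $u$ of $r^*$. They determine the polytope
$$\mathcal K=\{(\lambda,b)\in\mathbb R^m_+\times\mathbb R:\ b\le u,\ \ h_\omega(\lambda,b)\ge0\ \ \forall\omega\in P\}$$
and, by linear programming duality, the pessimistic value
$$\ell=\max_{y\in\Delta_P}\Big\{\sum_\omega y_\omega\underline r_\omega:\sum_\omega y_\omega\bar c_\omega\le\tau\mathbf 1\Big\}=\min_{\lambda\ge0}\max_{\omega\in P}L_\omega(\lambda).\tag{1}$$

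> **Algorithm 1: Safe Cutting-Plane** (halts once $T$ rounds have been played)
>
> Initialize $P=\{(x_0,0,c_0\mathbf 1)\}$ and $u=1$. While $u-\ell>2\epsilon$, perform an *epoch*:
>
> 1. Let $(\lambda,b)$ be the centroid of $\mathcal K$.
> 2. For each *run* $0,1,\dots,N$, set $D=0$ and repeat Lines 3–5 until $D>B$.
> 3. Get the next request, form its record $\omega$, and let $H=\max_{\mathcal K}h_\omega$.
> 4. If $H>7(m+1)\,h_\omega(\lambda,b)$, add $\omega$ to $P$ and end the epoch.
> 5. Otherwise, serve the request and add $b-L_\omega(\lambda)$ to $D$.
> 6. If all runs have finished, set $u\leftarrow b$.
>
> Once $u-\ell\le2\epsilon$, play the maximizer of (1) in all remaining rounds.

***Line 2:*** Run $0$ always requests $x_0$. Every other run uses a fresh copy of the base algorithm on
$$f_\lambda=\frac{r+\sum_i\lambda_i(1-c_i)}{1+\|\lambda\|_1}\in\mathcal F .$$
Its feedback is the same combination of the observed signals. A convex combination of $1$-sub-Gaussian variables is $1$-sub-Gaussian, so Assumption 1 holds for this feedback.

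***Line 3:*** Serving a request produces two observations of it. The first goes to the base algorithm, and the second is reserved for estimation. Let $a_1,a_2,\dots$ be the requests of the current run, and let $\Sigma_i=\Sigma+\sum_{s<i}a_sa_s^\top$. We estimate each signal at $a_i$ by $a_i^\top\Sigma_i^{-1}\sum_{s<i}a_sY_s$, where $Y_s$ are the reserved observations of that signal. The record subtracts $w_i=\beta\|a_i\|_{\Sigma_i^{-1}}$ from the reward estimate, adds $w_i$ to the cost estimates, and clips the results to $[0,1]$.

***Line 5:*** To serve $\omega$, we solve
$$\min_{y\in\mathbb R_+^P}\ (u-\epsilon-\underline r_\omega)+\sum_{\omega'}y_{\omega'}(u-\epsilon-\underline r_{\omega'})\quad\text{s.t.}\quad(\bar c_\omega-\tau\mathbf 1)+\sum_{\omega'}y_{\omega'}(\bar c_{\omega'}-\tau\mathbf 1)\le0.\tag{2}$$
Let $q=1/(1+\|y\|_1)$. We play the mixture with weight $q$ on $x_\omega$ and weights $qy_{\omega'}$ on the actions $x_{\omega'}$, until its first component has been drawn twice.

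**Remark 1.** The algorithm is meant to bound the minimax regret. We make no claim about its running time.

## 4 Regret Analysis

**Theorem 1 (Upper-bound on every action set).** *For all $\mathcal X$, $m\ge1$ and $T$,*
$$\mathcal R_m(T)\le C\log^3(mT/\delta)\;\frac{m^2\,\mathcal R_0(\lceil T/m^2\rceil)}{\gamma}.$$
*In particular, if $\mathcal R_0(s)\le A\sqrt s$ for all $s\le T$, then $\mathcal R_m(T)=\widetilde{\mathcal O}(mA\sqrt T/\gamma)$.*

We use four lemmas. The first three are proved in Appendix A.

**Lemma 1.** *There are at most $J$ epochs, and each run makes at most $n$ requests. Every served request has $0<H\le2/\gamma$. The values $H$ of the requests served in one run sum to at most $14(m+1)B$.*

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-2\delta/3$ on which all records are valid and $u\ge r^*$ at all times.*

**Lemma 3.** *For every $\mathcal X$ and $n\ge1$, $\ \mathcal R_0(n)\ge\frac18\min\{n,\sqrt{(d-1)n}\}$.*

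The last lemma shows that $H$ bounds the price of obtaining one sample safely.

**Lemma 4.** *On $\mathcal E$, the policy $\pi$ of Line 5 is feasible and satisfies $r^*-r(\pi)\le\epsilon+qH$.*

*Proof.* Program (2) is feasible, as one can put a large weight on the initial record. Its Lagrangian is $h_\omega(\lambda',u)+\sum_{\omega'}y_{\omega'}h_{\omega'}(\lambda',u)$, so its dual is
$$\max\{h_\omega(\lambda',u):(\lambda',u)\in\mathcal K\}.$$
The dual is feasible by (1), since $u-\epsilon>\ell$. Hence (2) has an optimal solution, with value at most $H$. The records are valid, so the constraint in (2) makes $\pi$ feasible. Multiplying the objective by $q$ gives $u-\epsilon-r(\pi)\le qH$. Finally, $u\ge r^*$. ∎

*Proof of Theorem 1.* If $n<d$, Lemma 3 gives $m^2\mathcal R_0(n)\ge T/8$ and the claim is trivial. Otherwise, let $\Lambda=\log(mT/\delta)$. Then $W\le C\Lambda\sqrt{dn}$, and Lemma 3 gives $B\le C\Lambda\mathcal R_0(n)/\gamma$.

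In a round of Line 5, let $q_t,H_t$ be the current values of $q,H$, and let $Z_t$ indicate that the request is drawn. Set all three to zero in the other rounds. By Lemma 1,
$$\sum_tZ_tH_t\le28J(N+1)(m+1)B.$$
We have $\gamma Z_tH_t/2\in[0,1]$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore $\exp\big(\frac\gamma2\sum_{s\le t}(q_s/2-Z_s)H_s\big)$ is a supermartingale. With probability at least $1-\delta/3$, it follows that
$$\sum_tq_tH_t\le2\sum_tZ_tH_t+\tfrac4\gamma\log(3/\delta)\le Cm^2\Lambda^2B.$$
On $\mathcal E$, the final policy is feasible and loses at most $2\epsilon$ per round. By Lemma 4, all policies are then feasible and the regret is at most $2\epsilon T+\sum_tq_tH_t$. Since $\epsilon T\le m^2B$, the result follows. ∎

## 5 Lower-Bound on Every Action Set

In this section, we show that no action set allows an improvement on the ratio $\mathcal R_0/\gamma$ beyond logarithms.

**Theorem 2.** *For all $\mathcal X$ and $T$,*
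$$\mathcal R_1(T)\ge\frac{\min\{T,\ \mathcal R_0(T)/\gamma\}}{C\log^{5/2}T}.$$

Theorems 1 and 2 determine $\mathcal R_m$ up to logarithms for every fixed $m$. Combined with Lemma 3, Theorem 2 gives $\widetilde\Omega(\min\{T,\sqrt{KT}/\gamma\})$ for $K\ge3$ arms, which matches OPB.

Fix a one-constraint algorithm that guarantees $G$. We use it to solve an unconstrained bandit with mean $f\in\mathcal F$ and optimal value $f^*$, by presenting low rewards as high costs. Let
$$B_1=4\gamma G+3\sqrt T,\qquad B_2=B_1+\sqrt{2T\log(2T^3)}+1 .$$

A *trial* with target $v\in[0,1]$ and length $s\le T/2$ simulates a fresh copy of the algorithm for at most $T$ rounds, with the following reward–cost feedback.

- If the copy draws $x_0$, it receives $(0,c_0)$.
- If it draws $x\in\mathcal X$, then with probability $\zeta=2s/T$ we pull $x$ in the real bandit, observe $Y$, and return $(1,\tau+(v-Y)/4)$. Otherwise, we return $(1,\tau)$.

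Let $D$ be the running sum of $v-Y$ over the real pulls. The trial *fails* as soon as $D>B_1$. It *succeeds* once it has made $s$ real pulls without failing. It also fails if the simulated rounds run out first. The next two lemmas are proved in Appendix B.

**Lemma 5.** *Suppose that $B_2\le\gamma T/4$, $s\ge64$, and $0\le f^*-v\le8B_2/s$. Then the trial succeeds with probability at least $1/2$.*

**Lemma 6.** *$G\ge\min\{T/2,\ \sqrt T/(8\gamma)\}$.*

*Proof of Theorem 2.* We first show that
$$\min\{\gamma T,\mathcal R_0(T)\}\le CB_2\log^2T.\tag{3}$$
We may assume $B_2\le\gamma T/4$, which implies $T\ge144$ and $B_2\ge36$. Let $M=\lceil2\log_2T\rceil$. The following unconstrained algorithm keeps an interval $[l,l+\rho]$, initially $[0,1]$, and halts after $T$ real pulls.

1. While $\rho\ge16B_2/T$, run $M$ trials with $v=l+\rho/2$ and $s=\lceil4B_2/\rho\rceil$. If any succeeds, keep the upper three quarters of the interval. Otherwise, keep the lower three quarters.
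2. Run $3M$ trials with $v=l$ and $s=\lfloor T/2\rfloor$. Make any remaining pulls arbitrarily.

There are $O(\log^2T)$ trials, and all have $64\le s\le T/2$. As long as the interval contains $f^*$, they also have $f^*-v\le8B_2/s$.

With probability at least $1-1/T$, the noise summed over any block of consecutive real pulls is at most $\sqrt{2T\log(2T^3)}$ in absolute value. We work on this event. Before the last pull of a trial we have $D\le B_1$, so the pulls of each trial satisfy $\sum(v-f(x))\le B_2$. Hence a trial has regret at most $B_2+s(f^*-v)_+$, and a success implies $f^*\ge v-B_2/s$.

In Step 1, a success therefore implies $f^*\ge l+\rho/4$, so the update keeps $f^*$ in the interval. The other update can lose $f^*$ only if $f^*\ge v$ and all $M$ trials fail. By Lemma 5, this has probability at most $T^{-2}$ per iteration. In Step 2, three successes exhaust the horizon, so pulls remain with probability at most $3T^{-2}$.

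Thus, except with probability $O(1/T)$, every pull belongs to a trial with regret at most $9B_2$. This proves (3).

If $G\ge T/2$, there is nothing more to prove. Otherwise, Lemma 6 gives $\sqrt T\le8\gamma G$, so $B_2\le C\gamma G\sqrt{\log T}$. Substituting this in (3) completes the proof. ∎

## 6 Lower-Bound for Many Constraints

We now show that a polynomial factor in $m$ is necessary in Theorem 1. Consider $k$ unit balls of dimension $p$ in orthogonal subspaces:
$$\mathcal X_{k,p}=\{e_j\otimes(1,z):\ j\in[k],\ z\in\mathbb R^p,\ \|z\|\le1\},\qquad d=k(p+1).$$
We write an action as $(j,z)$. The linear functions on this set are $f(j,z)=a_j+\langle z,\theta_j\rangle$.

**Theorem 3 (Price of $m$ constraints).** *Let $\mathcal X=\mathcal X_{k,p}$ with $k\le\sqrt p$.*

*(a) For all $T$, $\ \mathcal R_0(T)\le Cp\sqrt T\log(2pT)$. Hence $\mathcal R_1(T)=\widetilde{\mathcal O}(p\sqrt T/\gamma)$.*

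*(b) For all $1\le m\le k$ and $T\ge m^3p^2$,*
$$\mathcal R_m(T)\ge\frac1{600}\min\Big\{T,\ \frac{p\sqrt{mT}}{\gamma}\Big\}.$$
*Part (b) holds even if the reward and all costs but one are known.*

Taking $p=k^2$ gives the rates stated in Section 1. Taking also $k=m$, we obtain for every $T\ge m^7/\gamma^2$
$$\mathcal R_m(T)\ \ge\ \frac{\sqrt m}{C\log^4(T/\delta)}\ \mathcal R_1(T).$$
The case $k=m=1$ of (b) matches the regret bound of OPLB up to that bound's logarithms.

Part (a) holds because the best value in a ball is cheaper to learn than the action that attains it. The next lemma, proved in Appendix C, makes this precise.

**Lemma 7.** *Fix a ball $j$ and $\varepsilon\in(0,1]$. Let $F_j=a_j+\|\theta_j\|$ and $\Lambda=\log(2pT)$. There is a procedure that plays only in ball $j$ and estimates $F_j$ within $\varepsilon$. It makes at most $C\Lambda p^{3/2}/\varepsilon^2$ pulls, and they satisfy*
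$$\sum_t\big(F_j-f(j,z_t)\big)\le C\Lambda p^{3/2}/\varepsilon .$$
*With probability at least $1-1/T$, these statements hold simultaneously for all calls made in $T$ rounds.*

*Proof of Theorem 3(a).* Assume $p<\sqrt T$, as otherwise the claim is trivial. Run phases $\varepsilon=1,\frac12,\frac14,\dots$, ending with the first $\varepsilon\le p/\sqrt T$. In each phase, apply Lemma 7 to every surviving ball, and discard the balls whose estimate is more than $2\varepsilon$ below the largest.

On the event of Lemma 7, the best ball always survives, and the survivors of phase $\varepsilon$ have $F_j\ge f^*-4\varepsilon$. The balls played in phase $\varepsilon$ thus have $F_j\ge f^*-8\varepsilon$, and the phase has regret at most $Ck\Lambda p^{3/2}/\varepsilon$. Since $k\le\sqrt p$, these bounds sum to $C\Lambda p\sqrt T$.

In the remaining rounds, run OFUL on one surviving ball. Its expected regret in dimension $p+1$ is $O(\Lambda p\sqrt T)$ (Abbasi-Yadkori et al., 2011). The choice of ball adds at most $4p\sqrt T$. The bound on $\mathcal R_1$ follows from Theorem 1. ∎

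For part (b), we use $m-1$ constraints to spread the policy evenly over $m-1$ balls. The agent must then find a good action in most of them.

*Proof of Theorem 3(b).* Let $\bar m=\max\{1,m-1\}\ge m/2$ and $\eta=\frac1{16}\min\{\gamma,\ p\sqrt{\bar m/T}\}$. Draw independent uniform signs $\sigma_{jl}$ for $j\in[\bar m]$ and $l\in[p]$, and set
$$\theta_j=\frac{\eta}{\sqrt p}\,\sigma_j,\qquad g_j(z)=\eta-\langle z,\theta_j\rangle\in[0,2\eta].$$
On the balls $j\le\bar m$, define
$$r(j,z)=1,\qquad c_m(j,z)=\tau+g_j(z),\qquad c_i(j,z)=\tau+\eta\big(\bar m\mathbf 1\{j=i\}-1\big)\quad(i<m).$$
All other actions have reward $0$ and all costs $c_0$. The cost $c_m$ is observed with standard Gaussian noise, and the other signals are noiseless. Since $\eta\le\tau$ and $\eta\le1/(16m)$, all means lie in $[0,1]$. The uniform mixture of the actions $(j,\theta_j/\eta)$, $j\le\bar m$, is feasible, so $r^*=1$.

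**A good feasible policy estimates all the $\theta_j$.** Let a policy put mass $\alpha$ on zero-reward actions, so that its regret is $\alpha$. Let it put mass $\mu_j$ on ball $j\le\bar m$, with conditional mean $\bar z_j$ (take $\bar z_j=0$ if $\mu_j=0$). Let $\mu_{\max}=\max_j\mu_j$. If the policy is feasible, then
$$\sum_j\mu_jg_j(\bar z_j)\le\alpha\gamma,\qquad\eta\sum_j(\mu_{\max}-\mu_j)\le\alpha\gamma .$$
The first inequality is constraint $m$. The second is the constraint of the heaviest ball, and is trivial when $m=1$. Since $g_j\le2\eta$, they give $\mu_{\max}\sum_jg_j(\bar z_j)\le3\alpha\gamma$. As $\mu_{\max}\ge(1-\alpha)/\bar m$, we get
$$(1-\alpha)\,\bar g\le3\alpha\gamma,\qquad\text{where }\ \bar g=\frac1{\bar m}\sum_jg_j(\bar z_j).$$

Suppose that an algorithm guarantees $G\le T/2$, as otherwise we are done. Apply the last display to the policy with the smallest $\alpha$ among $\pi_1,\dots,\pi_T$. With probability at least $3/4$, this policy is feasible and has $\alpha\le G/T$. Since always $\bar g\le2\eta$,
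$$\mathbb E\,\bar g\le6\gamma G/T+\eta/2.\tag{4}$$

**No algorithm estimates all the $\theta_j$.** Let $\mathcal H$ be the history, including the policies, and let $\mathbb P_\sigma$ be its law given the signs. Let $\sigma^{jl}$ be $\sigma$ with entry $(j,l)$ flipped. By the chain rule,
$$\sum_{j,l}\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^{jl}})=\frac{2\eta^2}p\,\mathbb E_\sigma\sum_{t,j,l}\mathbf 1\{j_t=j\}\,z_{t,l}^2\le\frac{2\eta^2T}p .$$
Let $\hat\sigma_{jl}=\mathbb E[\sigma_{jl}\mid\mathcal H]$. Then $\mathbb E|\hat\sigma_{jl}|$ is the total variation distance between the laws of $\mathcal H$ given $\sigma_{jl}=1$ and given $\sigma_{jl}=-1$. By convexity of this distance and the inequalities of Pinsker and Jensen,
$$\frac1{\bar mp}\sum_{j,l}\mathbb E\,\hat\sigma_{jl}^2\le\frac1{\bar mp}\sum_{j,l}\mathbb E|\hat\sigma_{jl}|\le\sqrt{\frac{\eta^2T}{\bar mp^2}}\le\frac1{16}.$$
Each $\bar z_j$ is a function of $\mathcal H$ with norm at most $1$. Hence
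$$\frac1{\bar m}\sum_j\mathbb E\langle\bar z_j,\theta_j\rangle\le\frac{\eta}{\bar m\sqrt p}\sum_j\mathbb E\|\hat\sigma_j\|\le\frac\eta4,$$
so $\mathbb E\,\bar g\ge3\eta/4$. Comparing with (4) gives $G\ge\eta T/(24\gamma)$, which implies the claim. ∎

## 7 Related Work

Our model is the fixed-action-set case of Pacchiano et al. (2021), who prove a lower-bound of order $\max\{\sqrt{KT},\gamma^{-2}\}$. Pacchiano et al. (2025) give the linear analogue, with $d\sqrt T$ in place of $\sqrt{KT}$. Stradi et al. (2025) and Genalti et al. (2025) prove $\Omega(\sqrt T/\rho)$ bounds with adversarial losses, where $\rho$ is the Slater margin. Zuo and Stradi (2026) find the optimal joint dependence on $T$, $\rho$ and $\gamma$ in constrained MDPs, with a leading term that depends on $m$ only through logarithms. These results concern the margins. Theorem 2 shows how the margin combines with the geometry, and we know of no earlier regret lower-bound for this model that grows polynomially in $m$. For action-wise constraints, Hutchinson et al. (2024) exploit finite star-convex sets to obtain regret $\widetilde{\mathcal O}(\sqrt{dT}/\gamma^2)$.

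Unions of orthogonal balls, and the idea of screening them by norm estimation, are due to Maiti et al. (2026). They use them to separate adaptive from non-adaptive best-arm identification. Their estimator is analyzed by its number of samples, whereas Lemma 7 must also control regret inside a ball. Zhang et al. (2025) estimate the scale of the parameter before exploring an ellipsoid, as we do in the first step of that lemma. The sign-flipping argument in Theorem 3(b) is Assouad's method.

Immorlica et al. (2019) and Slivkins et al. (2023) give Lagrangian black-box reductions for cumulative constraints. Their base algorithm faces changing payoffs, so they do not give bounds in terms of the stochastic quantity $\mathcal R_0$. Algorithm 1 builds on the classical center-of-gravity method. Dual cutting planes were used for computation by Agrawal et al. (2016). Freezing a request while the safe policy is played also appears in Zuo and Stradi (2026). Obtaining narrow confidence intervals from independent samples goes back to Auer (2002).

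## 8 Conclusions

We showed that one stage-wise constraint multiplies the minimax regret by $1/\gamma$, up to logarithms, on every fixed action set with a separate safe arm. We also showed that $m$ constraints can cost a further $\sqrt m$. The independence of $m$ in the guarantee of OPB therefore does not extend to general action sets. For sets with $\sqrt T$ regret, our results place the worst-case price of $m$ constraints between $\sqrt m$ and $m$, and we have not closed this gap. We also leave open the corresponding questions for changing action sets, and for a safe action in the span of the others.

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1

We use the theorem of Grünbaum (1960): a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

We claim that each completed epoch multiplies $\mathrm{vol}(\mathcal K)$ by at most $3/4$. This is immediate for Line 6. It is also immediate for Line 4 when $h_0:=h_\omega(\lambda,b)\le0$. If $h_0>0$, consider the homothety with ratio $1-h_0/H$ centered at a maximizer of $h_\omega$ in $\mathcal K$. It maps $\mathcal K\cap\{h_\omega\ge0\}$ into $\mathcal K\cap\{h_\omega\ge h_0\}$. The fraction that remains after the cut is therefore at most
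$$(1-1/e)(1-h_0/H)^{-(m+1)}\le\tfrac76(1-1/e)<\tfrac34 .$$

The initial record forces $\gamma\|\lambda'\|_1\le b'\le1$ for all $(\lambda',b')\in\mathcal K$. Hence $\mathrm{vol}(\mathcal K)\le\gamma^{-(m+1)}$. At the start of an epoch, let $\lambda^\circ$ attain the minimum in (1). Each $L_\omega$ is $1$-Lipschitz in $\|\cdot\|_1$, and $u-\ell>2\epsilon$. So $\mathcal K$ contains
$$\big(\lambda^\circ+[0,\epsilon/(2m)]^m\big)\times[u-\epsilon/2,\,u].$$
As $\epsilon\ge1/(\gamma n)$, this box has volume at least $(2mn\gamma)^{-(m+1)}$. The number of epochs is thus at most $1+(m+1)\log(2mn)/\log(4/3)\le J$.

A served request satisfies $h_0<H\le7(m+1)h_0$, so $h_0>0$. It adds $h_0+\epsilon>B/n$ to $D$, so a run makes at most $n$ requests. Both $H$ and this increment are at most $1+1/\gamma\le2/\gamma\le B$. Hence $D\le2B$ always, and the values $H$ in a run sum to at most $14(m+1)B$. ∎

### A.2 Proof of Lemma 2

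Condition on the start of an epoch. The requests of a run depend only on the base algorithm's randomness and on the first observations. We may therefore generate in advance, independently for each run, all $n$ requests and both observations of each. Algorithm 1 reveals a prefix of each sequence. Given the requests, the reserved observations have independent noises $\xi_s$.

For a signal with parameter $\theta$, the estimation error at $a_i$ is
$$a_i^\top\Sigma_i^{-1}\sum_{s<i}a_s\xi_s-a_i^\top\Sigma_i^{-1}\Sigma\theta .$$
Given the requests, the first term is $\|a_i\|_{\Sigma_i^{-1}}$-sub-Gaussian. The second is at most $\|a_i\|_{\Sigma_i^{-1}}\|\theta\|_\Sigma\le\|a_i\|_{\Sigma_i^{-1}}$ in absolute value. A union bound over epochs, runs, requests and signals shows that, with probability at least $1-\delta/3$, every error is at most $w_i$.

Then all records are valid, and the entries of the $i$-th record of a run are within $\min\{1,2w_i\}$ of the true means. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) and the trace–determinant inequality give
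$$\sum_{i\le n}\min\{1,\|a_i\|^2_{\Sigma_i^{-1}}\}\le2\log\frac{\det\Sigma_{n+1}}{\det\Sigma}\le2(d+1)\log(1+n).$$
By Cauchy–Schwarz, $\sum_i\min\{1,2w_i\}\le W$.

By Markov's inequality, the requests of each of the runs $1,\dots,N$ have regret at most $4\mathcal R_0(n)$ for $f_\lambda$ with probability at least $1/2$. With probability at least $1-J2^{-N}\ge1-\delta/3$, every epoch has such a run. Let $\mathcal E$ be the intersection of these two events.

It remains to show that, on $\mathcal E$, Line 6 is not reached when $b\le r^*$. Let $\mathcal L(x)=r(x)+\langle\lambda,\tau\mathbf 1-c(x)\rangle$. Weak duality gives $b\le r^*\le\max_{\mathcal A}\mathcal L$. So the increment of $D$ at request $a_i$ is at most
$$\max_{\mathcal A}\mathcal L-\mathcal L(a_i)+(1+\|\lambda\|_1)\min\{1,2w_i\}.$$
If $x_0$ maximizes $\mathcal L$, the first difference vanishes in run $0$. Otherwise, it equals $(1+\|\lambda\|_1)(\max_{\mathcal X}f_\lambda-f_\lambda(a_i))$ in the other runs. Since $1+\|\lambda\|_1\le2/\gamma$, in either case some run has $D\le B$ throughout. That run cannot finish. ∎

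### A.3 Proof of Lemma 3

This is a standard testing argument. Use standard Gaussian noise, and fix an algorithm. Let $\nu$ be its average action distribution when $f\equiv1/2$. Let $\nu'=0.9\nu+0.1\nu_0$, where $\nu_0$ is uniform on an affine basis in $\mathcal X$. In the $(d-1)$-dimensional affine hull of $\mathcal X$, the distribution $\nu'$ has a mean $\bar x$ and an invertible covariance $\Gamma$.

Let $x^*$ maximize $\|x-\bar x\|^2_{\Gamma^{-1}}$ over $\mathcal X$. The maximum $\kappa$ is at least the average under $\nu'$, which is $d-1$. Define
$$g(x)=\frac\eta\kappa\,(x-\bar x)^\top\Gamma^{-1}(x^*-\bar x),\qquad\eta=\tfrac14\min\{1,\sqrt{(d-1)/n}\}.$$
Then $|g|\le\eta=g(x^*)$, $\ \mathbb E_{\nu'}g=0$, and $\mathbb E_{\nu'}g^2\le\eta^2/(d-1)$. Hence $\mathbb E_\nu g\le\eta/9$.

The KL divergence from the instance $1/2$ to the instance $1/2+g$ is $\frac n2\mathbb E_\nu g^2\le1/28$, so their total variation distance is below $1/7$. On the second instance, the expected average of $g$ over the actions played is thus at most $\eta/9+2\eta/7<\eta/2$. The regret is at least $n\eta/2$. ∎

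## Appendix B: Proofs of Section 5

### B.1 Proof of Lemma 5

The simulated cost has mean $\tau+\zeta(v-f(x))/4$ on $\mathcal X$. This is linear in $x$, at most $\tau+1/4\le1$, and at least $\tau-4B_2/T\ge0$.

Let $Z$ indicate a real pull, and write $Y=f(x)+\xi$. The increment of $D$ is $Z(v-f(x))-Z\xi$, and its first term lies in $[v-1,v]$. By Hoeffding's lemma, the centered increment is sub-Gaussian with variance proxy $5/4$, whether or not we condition on $x$. In particular, the simulation is a legitimate instance. Since $f^*\ge v$, it has $r^*=1$.

Imagine that the simulation continues for all $T$ rounds, and let $\alpha_t=\pi_t(x_0)$. With probability at least $3/4$, all policies are feasible and $\sum_t\alpha_t\le G\le T/16$. Feasibility of $\pi_t$ says that the increment of $D$ has conditional mean at most $4\gamma\alpha_t$. So on this event, the compensator of $D$ never exceeds $4\gamma G$. On the same event, the compensator of the number of real pulls ends at $\zeta\sum_t(1-\alpha_t)\ge3s/2$.

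By the sub-Gaussian maximal inequality, the martingale part of $D$ ever exceeds $3\sqrt T$ with probability at most $e^{-18/5}<1/8$. The martingale part of the number of pulls has variance at most $2s$. By Chebyshev's inequality, it ends below $-s/2$ with probability at most $8/s\le1/8$. Outside these three bad events, the trial succeeds. ∎

### B.2 Proof of Lemma 6

This is the usual two-point argument (cf. Stradi et al., 2025). Let the reward be $1$ on $\mathcal X$ and $0$ at $x_0$. Let the cost on $\mathcal X$ be either $\tau$ or $\tau+\eta$, with $\eta=1/(4\sqrt T)$ and standard Gaussian noise. The KL divergence between the two instances is at most $1/32$, so their total variation distance is at most $1/8$.

On the second instance, feasibility requires $\pi_t(x_0)\ge\eta/(\gamma+\eta)$. This holds for all $t$ with probability at least $3/4$. It therefore holds on the first instance with probability at least $5/8>\delta$. There the regret is $\sum_t\pi_t(x_0)$, so
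$$G\ge\frac{T\eta}{\gamma+\eta}\ge\frac T2\min\{1,\eta/\gamma\}.\qquad∎$$

## Appendix C: Proof of Lemma 7

We drop the index $j$, and note that $\|\theta\|\le1$. It suffices to obtain error $47\varepsilon$ and then rescale $\varepsilon$.

**Probes.** A *probe* with precision $\varsigma\le1$ and center $y\in\mathbb R^p$ pulls each of $\pm e_1,\dots,\pm e_p$ exactly $2\lceil C\Lambda/\varsigma^2\rceil$ times. From half-differences of sample means, it forms two independent unbiased estimates $\theta'=\theta+\xi'$ and $\theta''=\theta+\xi''$. It returns $\theta'$ and $Q=\langle\theta'-y,\theta''-y\rangle$. We have
$$Q-\|\theta-y\|^2=\langle\xi'+\xi'',\theta-y\rangle+\langle\xi',\xi''\rangle .$$
The coordinates of $\xi'$ and $\xi''$ are independent and sub-Gaussian with variance proxy $\varsigma^2/(2C\Lambda)$. Apply the sub-Gaussian tail bound to each coordinate of $\xi'$, to the first inner product, and to the second inner product given $\xi'$. For $C$ large, with probability at least $1-T^{-2}$,
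$$\|\theta'-\theta\|\le\varsigma\sqrt p,\qquad\big|Q-\|\theta-y\|^2\big|\le\varsigma\|\theta-y\|+\varsigma^2\sqrt p.\tag{5}$$
Likewise, the average of $\lceil C\Lambda/\varepsilon^2\rceil$ pulls of one action is within $\varepsilon$ of its mean with probability at least $1-T^{-2}$. At most $T$ probes and averages begin in $T$ rounds. We work on the event that all of them are accurate.

**Step 1: finding the scale.** Start with $M=1$, and maintain $\|\theta\|\le M$. While $M>\varepsilon$, probe with $y=0$ and $\varsigma=M/(16p^{1/4})$. By (5), $|Q-\|\theta\|^2|\le M^2/12$.

- If $Q\le M^2/6$, then $\|\theta\|\le M/2$, and we halve $M$.
- Otherwise $\|\theta\|\ge M/4$, and we go to Step 2.

If we reach $M\le\varepsilon$, we return the average of $\lceil C\Lambda/\varepsilon^2\rceil$ pulls of $z=0$. It is within $2\varepsilon$ of $F$, and each of these pulls loses at most $\varepsilon$ relative to $F$.

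The probe at scale $M$ makes $O(\Lambda p^{3/2}/M^2)$ pulls, each losing at most $2M$. Summing over the scales $M>\varepsilon$ gives the claimed bounds for this step.

**Step 2: correcting an approximate maximizer.** Now $M>\varepsilon$ and $M/4\le\|\theta\|\le M$. Set $\varsigma^2=\varepsilon M/\sqrt p$, so that $\varepsilon\le\varsigma\sqrt p$. Probe with $y=0$. Let $\hat z=\theta'/\|\theta'\|$, or any unit vector if $\theta'=0$. Let $\hat M$ be the square root of $Q$ after clipping $Q$ to $[M^2/16,M^2]$. By (5),
$$\big|\hat M-\|\theta\|\big|\le2(\varsigma+\varepsilon),\qquad E:=\|\theta-\hat M\hat z\|\le2\|\theta'-\theta\|+\big|\hat M-\|\theta\|\big|\le6\varsigma\sqrt p .$$
Expanding $E^2$ gives the identity
$$F-f(\hat z)=\|\theta\|-\langle\hat z,\theta\rangle=\frac{E^2-(\hat M-\|\theta\|)^2}{2\hat M}.\tag{6}$$

Probe again with the same precision and $y=\hat M\hat z$, obtaining $Q'$. Then
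$$|Q'-E^2|\le7\varsigma^2\sqrt p=7\varepsilon M,\qquad(\hat M-\|\theta\|)^2\le8(\varsigma^2+\varepsilon^2)\le16\varepsilon M.$$
Since $2\hat M\ge M/2$, identity (6) shows that $Q'/(2\hat M)$ is within $46\varepsilon$ of $F-f(\hat z)$. We return $Q'/(2\hat M)$ plus the average of $\lceil C\Lambda/\varepsilon^2\rceil$ pulls of $\hat z$. The error is at most $47\varepsilon$.

The two probes make $O(\Lambda p^{3/2}/(\varepsilon M))$ pulls, each losing at most $2M$. By (6), each pull of $\hat z$ loses at most $72\varepsilon\sqrt p$. So this step also makes $O(\Lambda p^{3/2}/\varepsilon^2)$ pulls and loses $O(\Lambda p^{3/2}/\varepsilon)$ in total. ∎
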